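# The Exact Geometric Rate of Distributed Nash Equilibrium Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the players of a convex game with a restricted strongly monotone mapping can approach its Nash equilibrium, when each player evaluates only her own cost and communicates only with her neighbors. Let $\mu$ be the monotonicity constant, $L_{ij}$ the Lipschitz constant of player $i$'s gradient in player $j$'s action, and $\tau_{ij}$ the distance from $j$ to $i$. For every strongly connected directed graph and every matrix $L$, we find the optimal dimension-free exponent $\rho$ of an error bound $e^{-\rho t}$ after $t$ communication rounds. For an undirected graph and symmetric $L$, it is the root of
$$2\lambda_{\max}\big[L_{ij}\sinh(\rho\tau_{ij})\big]=\mu .$$
In general, the eigenvalue is minimized over shifts of the players' clocks. A single-loop gradient play that corrects old gradients as late information arrives attains every smaller exponent. No randomized first-order method attains a larger one. We also determine the optimal exponent within a factor of two for strongly monotone games, and within a factor of four, on undirected graphs, when each player has one Lipschitz constant for all her opponents.

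## I. Introduction

Power control, congestion management and market clearing lead to games whose players are spread over a network. A player's cost may depend on distant opponents, whose actions reach her only after several rounds of communication. Some of these dependencies are strong and others are weak. This paper finds how their strengths and their distances together determine the best possible speed of convergence to a Nash equilibrium.

Tatarenko, Shi and Nedić [1] proved that distributed gradient play converges geometrically when the game mapping is restricted strongly monotone. For weakly coupled strongly monotone games, they also state an accelerated bound of order $(n\gamma+\gamma_{\mathcal G})\log(1/\epsilon)$. Here $n$ is the number of players, and $\gamma$ and $\gamma_{\mathcal G}$ are the condition numbers of the game and of the graph. Their discussion raises three questions. Is acceleration possible under the restricted assumption? Is the factor $n$ necessary? Do the game and the graph really contribute additively, unlike in consensus optimization [2]?

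Later work improved the rate by proximal-point iterations [3] and by operator extrapolation [4]. The latter gives $\exp\{-k/\gamma^2\}$ in the restricted strongly monotone case. Linear dependence on $\gamma$ follows from flooding each iterate of the centralized method of [5], but this multiplies the running time by the diameter. Sparse interactions are exploited in [6].

The closest work is that of Luo, Rodomanov and Stich [7], whose communication cost depends only on the cross-Lipschitz constants. They prove it optimal up to a constant for two-player saddle problems and gradient-span methods, and they extend the upper bound to more players. Pairwise constants are also used in [8] to count oracle calls. Delayed feedback in online learning, games and variational inequalities is studied in [9]–[12]. To our knowledge, these works do not determine, even in order of magnitude, the optimal rate for a general pattern of interactions on a general graph.

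Our contributions are the following.

1. We find the optimal exponent exactly, for every graph and every matrix of pairwise Lipschitz constants (Theorem 1).
2. We attain it with a single-loop gradient play that needs only restricted strong monotonicity.
3. In the symmetric case, the optimal time to reduce the error by a factor $e$ lies between $2\Lambda/\mu$ and $2\Lambda/\mu+D/2$. Here $D$ is the diameter and $\Lambda=\lambda_{\max}[L_{ij}\tau_{ij}]$. Thus the diameter enters additively, while each interaction is multiplied by its own distance.
4. Under the Lipschitz assumption of [1], we find the optimal exponent within a factor of four on every undirected graph (Theorem 2). The number of players enters through $\sqrt n$.

The lower bounds behind these results use actions of high dimension, as is usual for first-order methods.

Several ingredients are borrowed. With a single delay, the algorithm is a form of the forward-reflected-backward and operator extrapolation methods [13], [5]. Treating parts of a mapping on different time scales is the idea of sliding [14], and regularization spread over past iterates appears in [11]. The clock shifts are the retimings of Leiserson and Saxe [15]. Hiding a chain of coordinates by a random rotation and dead zones follows [16], [17]. The new points are the corrections indexed by delay, a family of hard games built from flows, and the duality that makes the two bounds coincide.

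Section II formulates the problem and the main theorem. Section III proves the lower bound. Section IV presents the algorithm and discusses the consequences. Section V gives examples, and Section VI concludes.

**Notations.** We write $[n]=\{1,\dots,n\}$, $y_+=\max\{y,0\}$ and $[y]_0^c=\min\{y_+,c\}$. Norms are Euclidean, and $\mathcal P_\Omega$ is the projection onto $\Omega$. The largest eigenvalue of a symmetric matrix is $\lambda_{\max}$. For a matrix with nonnegative entries, it is nondecreasing in the entries and is attained by a nonnegative unit vector.

## II. Nash Equilibrium Seeking

### A. Problem Formulation

Player $i\in[n]$, $n\ge2$, chooses $x_i\in\Omega_i\subseteq\mathbb R^d$ and has cost $J_i(x_i,x_{-i})$. Let $\Omega=\Omega_1\times\dots\times\Omega_n$ and $F_i=\nabla_{x_i}J_i$. The game mapping is $F=(F_1,\dots,F_n)$.

**Assumption 1.** Each $\Omega_i$ is closed and convex, and $J_i$ is convex and continuously differentiable in $x_i$.

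**Assumption 2.** For all $i$ and all $x,y\in\Omega$,
$$\|F_i(x)-F_i(y)\|\le K\|x_i-y_i\|+\sum_{j\ne i}L_{ij}\|x_j-y_j\|.$$

We set $L_{ii}=0$ and call the nonnegative matrix $L$ the *influence matrix*. It need not be symmetric.

**Assumption 3.** There are $\mu>0$ and a Nash equilibrium $x^*$ such that
$$\langle F(x)-F(x^*),x-x^*\rangle\ge\mu\|x-x^*\|^2\quad\text{for all }x\in\Omega .$$

An equilibrium satisfies $\langle F(x^*),x-x^*\rangle\ge0$ on $\Omega$. Hence
$$\langle F(x),x-x^*\rangle\ge\mu\|x-x^*\|^2\quad\text{for all }x\in\Omega, \tag{1}$$
and the equilibrium is unique. The game is *strongly monotone* if the inequality of Assumption 3 holds with $x^*$ replaced by any point of $\Omega$.

**Assumption 4.** The communication graph $\mathcal G$ on $[n]$, possibly directed, is strongly connected.

Let $\tau_{ij}$ be the length of a shortest path from $j$ to $i$, and let $D=\max_{i,j}\tau_{ij}$.

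### B. Distributed Methods and the Optimal Rate

The players know $\mathcal G$, $L$, $K$, $\mu$, $\Omega$ and a starting point $x^0\in\Omega$. They may share random bits. In round $t=0,1,\dots$ of a *distributed method*, player $i$ does the following:

- She evaluates $J_i$ and $F_i$ at up to $Q$ adaptively chosen points of $\Omega$.
- She outputs an action $\hat x_i(t)\in\Omega_i$.
- She sends arbitrary messages to her out-neighbors, who receive them before round $t+1$.

The method may have any finite budget $Q$ that is independent of the dimension $d$.

**Definition 1.** Fix $\mathcal G$, $L$ and $\mu$. An exponent $\rho>0$ is *achievable* if for every $K$ there are a distributed method and a constant $C$ such that
$$\mathbb E\|\hat x(t)-x^*\|\le Ce^{-\rho t}\|x^0-x^*\|$$
for all $t$, all $x^0$, and all games of any dimension satisfying Assumptions 1–3. The *optimal exponent* is the supremum of the achievable ones.

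For clock shifts $\theta\in\mathbb R^n$, put $\tau^\theta_{ij}=\tau_{ij}-\theta_i+\theta_j$. Define
$$M_{ij}(\rho,\theta)=L_{ij}\sinh\big(\rho\,(\tau_{ij}^\theta)_+\big),\qquad
\Phi(\rho)=\inf_{\theta}\lambda_{\max}\big(M(\rho,\theta)+M(\rho,\theta)^T\big),$$
$$\rho^*=\sup\{\rho\ge0:\Phi(\rho)\le\mu\}\in(0,\infty]. \tag{2}$$
The infimum is a convex problem in $\theta$. Since $\sinh(y)/y$ increases on $y>0$, the ratio $\Phi(\rho)/\rho$ is nondecreasing. Therefore $\Phi(\rho)<\mu$ for $\rho<\rho^*$, and $\Phi(\rho)>\mu$ for $\rho>\rho^*$.

**Theorem 1.** *Under Assumptions 1–4, the optimal exponent equals $\rho^*$. For the subclass of strongly monotone games, it lies in $[\rho^*,2\rho^*]$.*

The theorem follows from Propositions 1 and 2 below.

**Remark 1.** Suppose that $\mathcal G$ is undirected and $L=L^T\neq0$. We call this the *symmetric case*. Then $\tau^\theta_{ij}+\tau^\theta_{ji}=2\tau_{ij}$. By convexity of $y\mapsto\sinh(y_+)$, every entry of $M+M^T$ is smallest at $\theta=0$. So $\rho^*$ is the root of
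$$2\lambda_{\max}\big[L_{ij}\sinh(\rho\tau_{ij})\big]=\mu. \tag{3}$$

## III. Dual Condition for the Optimal Rate and Hard Games

### A. Optimal Clock Shifts

The hard games are built from the optimality conditions for $\theta$. We need these for two functions, so we state them generally.

**Lemma 1.** *Let $\varphi\in C^1(\mathbb R)$ be convex on $[0,\infty)$, with $\varphi(0)=0$ and $\varphi'(0)>0$. Put $M_{ij}(\theta)=L_{ij}\varphi((\tau^\theta_{ij})_+)$, and suppose that $\lambda_{\max}(M(\theta)+M(\theta)^T)>\mu$ for all $\theta$. Then there are a nonempty set $S\subseteq[n]$, shifts $\theta$, and numbers $\kappa>\mu$, $v_i>0$ and $\ell_{ij}\in[0,L_{ij}]$, $i,j\in S$, such that for all $i\in S$*
$$\sum_{j\in S}\big(\ell_{ij}\varphi(\tau^\theta_{ij})+\ell_{ji}\varphi(\tau^\theta_{ji})\big)v_j=\kappa v_i, \tag{4}$$
$$\sum_{j\in S}\big(\ell_{ij}\varphi'(\tau^\theta_{ij})-\ell_{ji}\varphi'(\tau^\theta_{ji})\big)v_j=0. \tag{5}$$

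*Proof.* Consider the digraph with an arc $j\to i$ whenever $L_{ij}>0$. Suppose that each strongly connected component had shifts making the largest eigenvalue of its own block at most $\mu$. Adding large constants to the shifts of downstream components would make all entries between components vanish, contradicting the hypothesis. Hence the hypothesis holds on some component, and we restrict all indices to it.

Since $\lambda_{\max}(M+M^T)\ge M_{ij}$, a bound on the eigenvalue bounds $\theta_j-\theta_i$ from above along every arc. By strong connectivity, it bounds all differences of shifts. The minimum $\kappa>\mu$ of the eigenvalue is therefore attained at some $\theta^*$.

For $p$ in the probability simplex, let
$$\Psi(\theta,p)=2\sum_{i,j}M_{ij}(\theta)\sqrt{p_ip_j}.$$
This function is continuous, convex in $\theta$ and concave in $p$. Its maximum over $p$ is $\lambda_{\max}(M+M^T)$. For such a function on a product of compact convex sets, the minimum and the maximum commute [18]. So there is a $p$ with $\Psi(\theta,p)\ge\kappa$ for all $\theta$ in the unit ball around $\theta^*$.

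As $\Psi(\theta^*,p)\le\kappa$, the vector $v=\sqrt p$ is an eigenvector of $M(\theta^*)+M(\theta^*)^T$ with eigenvalue $\kappa$. Moreover, $\theta^*$ minimizes $\Psi(\cdot,p)$. From now on $\theta=\theta^*$.

The subgradients of $y\mapsto L_{ij}\varphi(y_+)$ at $y$ are the numbers $\ell_{ij}\varphi'(y)$, where $\ell_{ij}=L_{ij}$ if $y>0$, $\ell_{ij}=0$ if $y<0$, and $\ell_{ij}\in[0,L_{ij}]$ if $y=0$. By the sum rule, $0\in\partial_\theta\Psi(\theta,p)$ gives such numbers, at $y=\tau^\theta_{ij}$, with
$$v_i\sum_j\big(\ell_{ij}\varphi'(\tau^\theta_{ij})-\ell_{ji}\varphi'(\tau^\theta_{ji})\big)v_j=0\quad\text{for all }i.$$
On $S=\{i:v_i>0\}$ this is (5). In all three cases $\ell_{ij}\varphi(\tau^\theta_{ij})=M_{ij}(\theta)$, so the eigenvector equation is (4). ∎

We apply the lemma in two ways. In both, set
$$A_i=\frac1{v_i}\sum_{j\in S}\ell_{ij}e^{\rho\tau^\theta_{ij}}v_j,\qquad
B_i=\frac1{v_i}\sum_{j\in S}\ell_{ji}e^{-\rho\tau^\theta_{ji}}v_j .$$

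*Case (a): $\rho>\rho^*$.* Take $\varphi(y)=\sinh(\rho y)$. Adding (5), divided by $\rho$, to (4) gives
$$A_i-B_i=\kappa . \tag{6}$$

*Case (b): $\rho>2\rho^*$.* Take $\varphi(y)=(e^{\rho y}-1)/2$. It dominates $\sinh(\rho y/2)$ for $y\ge0$, so the lemma applies. The same combination of (4) and (5) gives
$$A_i-\frac1{2v_i}\sum_{j\in S}(\ell_{ij}+\ell_{ji})v_j=\kappa . \tag{7}$$

In both cases $A_i\ge\kappa$. Hence
$$\delta=\frac{\kappa-\mu}{4\max_iA_i}\in\big(0,\tfrac14\big].$$

### B. Hard Games

Fix a number of layers $N$. A *node* of player $i\in S$ is a pair $a=(i,s)$ with $s\in\{0,\dots,N\}$. Pairs with negative integer $s$ are *sources*. For both, put
$$\xi_{(i,s)}=v_ie^{-\rho(s-\theta_i)}.$$
For each node $a=(i,s)$ and each $j\in S\setminus\{i\}$, draw an arc from $b=(j,s-\tau_{ij})$ to $a$, with weight $f_{ba}=\ell_{ij}\xi_a\xi_b$. At a node $a$ of player $i$,
$$\sum_{b\to a}f_{ba}=A_i\xi_a^2,\qquad \sum_{a\to c}f_{ac}\le B_i\xi_a^2 . \tag{8}$$
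Thus (6) says that $f$ is a flow of which each node absorbs at least $\kappa\xi_a^2$.

Assign orthonormal vectors $\zeta_a\in\mathbb R^d$ to the nodes. For a node $a$ of player $i$, let $u_a=u_a(x)=\langle\zeta_a,x_i\rangle/\xi_a$. For a source $b$, let $u_b=1$. Define
$$\chi(u)=[u-\delta]_0^{1-\delta},\qquad
\psi(u)=\Big[1+\frac{u-1}{\delta^2}\Big]_0^1-\frac{(-u-\delta)_+}{\delta^2}.$$
Both functions are nondecreasing and vanish on $[-\delta,\delta]$. Also $\chi(1)=1-\delta$ and $\psi(1)=1$.

In the next three formulas, $a$ ranges over the nodes of player $i\in S$. Put
$$G_i(x)=\sum_a\sum_{b\to a}f_{ba}\,u_a\,\chi(u_b),\qquad x_i^*=\sum_a\xi_a\zeta_a,\qquad h_i=(1-\delta)A_i-\mu .$$
The costs in cases (a) and (b) are, respectively,
$$J_i(x)=\frac\mu2\|x_i\|^2+h_i\sum_a\xi_a^2\int_0^{u_a}\psi(u)\,du-G_i(x), \tag{9a}$$
$$J_i(x)=\frac{\mu+h_i}2\|x_i\|^2-G_i(x). \tag{9b}$$
For $i\notin S$, let $J_i=\frac\mu2\|x_i\|^2$ and $x_i^*=0$. Each $\Omega_i$ is the ball around $x_i^0=0$ of an arbitrary fixed radius $Z\ge\|x^*\|$.

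**Lemma 2.** *Both games have the equilibrium $x^*$ and satisfy Assumptions 1–3, with $K=\mu+\delta^{-2}\max_iA_i$. The game (9b) is strongly monotone with constant $\mu$. All these inequalities hold on the whole space.*

*Proof.* We have $h_i\ge\kappa-\mu-\delta A_i>0$. The function $\psi$ is nondecreasing and $\delta^{-2}$-Lipschitz, and $G_i$ is linear in $x_i$. This gives Assumption 1 and the constant $K$.

The dependence of $F_i$ on $x_j$ is through the sum
$$\ell_{ij}\sum_{s=0}^N\xi_{(j,s-\tau_{ij})}\,\chi\big(u_{(j,s-\tau_{ij})}\big)\,\zeta_{(i,s)} .$$
It is $\ell_{ij}$-Lipschitz, because $\chi$ is $1$-Lipschitz and the $\zeta_a$ are orthonormal. This gives Assumption 2.

At $x^*$ all $u_a$ equal $1$. By (8), $F_i(x^*)=(\mu+h_i-(1-\delta)A_i)x_i^*=0$, so $x^*$ is an equilibrium. It remains to check monotonicity.

(i) Consider (9a). Put $y_a=1-u_a$ and
$$P(y)=y\big(1-\psi(1-y)\big)=y\Big(\Big[\frac y{\delta^2}\Big]_0^1+\frac{(y-1-\delta)_+}{\delta^2}\Big)\ge0 .$$
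Then
$$\langle F(x)-F(x^*),x-x^*\rangle-\mu\|x-x^*\|^2
=\sum_{a=(i,s)}h_i\xi_a^2P(y_a)-\sum_{b\to a}f_{ba}\,y_a[y_b]_0^{1-\delta}. \tag{10}$$
We claim that for all real $y$ and $y'$,
$$y\,[y']_0^{1-\delta}\le(1+2\delta)P(y')+\delta P(y). \tag{11}$$
This is clear unless $y,y'>0$. For positive $y,y'$ there are four cases.

- If $y\ge1+2\delta$, the left side is at most $y\le\delta P(y)$.
- If $y\le1+2\delta$ and $y'\ge\delta^2$, it is at most $(1+2\delta)y'\le(1+2\delta)P(y')$.
- If $y'<\delta^2\le y$, it is at most $\delta^2y\le\delta^2P(y)$.
- If $y,y'<\delta^2$, it is at most $(y^2+y'^2)/2=\delta^2(P(y)+P(y'))/2$.

Apply (11) to every arc. Sources have $P(y_b)=0$. By (8), the right side of (10) is at least
$$\sum_{a=(i,s)}\big(h_i-(1+2\delta)B_i-\delta A_i\big)\xi_a^2P(y_a).$$
By (6), each bracket equals $\kappa-\mu-2\delta(A_i+B_i)$. This is nonnegative, since $B_i\le A_i$. Assumption 3 follows.

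(ii) Consider (9b). For two points $x,x'$, let $w_i=\|x_i-x'_i\|$. Using $2w_iw_j\le\frac{v_j}{v_i}w_i^2+\frac{v_i}{v_j}w_j^2$ and (7), we obtain
$$\sum_{i\in S}\langle F_i(x)-F_i(x'),x_i-x_i'\rangle
\ge\sum_{i\in S}(1-\delta)A_iw_i^2-\sum_{i,j\in S}\ell_{ij}w_iw_j
\ge\sum_{i\in S}(\kappa-\delta A_i)w_i^2 .$$
Here $\kappa-\delta A_i\ge\mu$, and each player outside $S$ contributes exactly $\mu w_i^2$. ∎

### C. The Lower Bound

**Proposition 1.** *Let $\rho>\rho^*$. There is a $K$ with the following property. For every distributed method and every $T$, some game satisfying Assumptions 1–3, with $x^0\ne x^*$, has*
$$\mathbb E\|\hat x(T)-x^*\|\ge\tfrac14e^{-\rho(T+D+1)}\|x^0-x^*\| .$$
*If $\rho>2\rho^*$, the game can be taken strongly monotone.*

*Proof.* Use the game (9a), or (9b) for the last claim. Its constant $K$ does not depend on $N$ or $d$. Take $N$ so large that
$$\sum_{a=(i,s):\,s>T+D}\xi_a^2\ge\tfrac12e^{-2\rho(T+D+1)}\|x^*\|^2 . \tag{12}$$
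Let $\nu$ be the number of nodes. Draw the orthonormal family $(\zeta_a)$ uniformly at random, independently of the method's random bits.

Call a node $(j,s)$ *visible* to player $i$ in round $t$ if $s+\tau_{ij}\le t+D$, and *hidden* otherwise. Let $J_i^t$ be $J_i$ with the terms indexed by her nodes $a=(i,s)$, $s>t+D$, deleted. The remaining terms involve only visible nodes and sources. The deleted terms involve only hidden nodes and no sources. Therefore $J_i^t$ and $J_i$ have the same value and the same $x_i$-gradient at every point where $|u_a|\le\delta$ for all hidden $a$.

Consider an auxiliary run in which player $i$'s queries in round $t$ are answered from $J_i^t$. If $i'$ is an in-neighbor of $i$, then $\tau_{ij}\le\tau_{i'j}+1$. So every node visible to $i'$ in round $t-1$ is visible to $i$ in round $t$. By induction, the queries, output and messages of player $i$ in round $t$ depend only on the random bits and on the vectors $\zeta_a$ visible to her in that round.

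Given these, each hidden $\zeta_a$ is uniform on the unit sphere of a subspace of dimension at least $d-\nu$. For each of her queries $x$ and each hidden node $a$, Markov's inequality gives
$$\Pr\{|u_a(x)|>\delta\}\le\frac{Z^2}{(d-\nu)\,\delta^2\xi_a^2}.$$
The same holds for her output and her own hidden nodes. Up to round $T$ there are at most $n(Q+1)(T+1)\nu$ such events. For large $d$, none of them occurs with probability at least $1/2$.

When none occurs, every answer in the auxiliary run is the true answer, so the true run coincides with it. The output $\hat x(T)$ then has $|u_a|\le1/4$ at all nodes with $s>T+D$. By (12), the expected error is at least
$$\tfrac12\cdot\tfrac34\cdot\tfrac1{\sqrt2}\,e^{-\rho(T+D+1)}\|x^*\|\ge\tfrac14e^{-\rho(T+D+1)}\|x^*\| .$$
This holds on average over $(\zeta_a)$, and $\|x^*\|$ does not depend on the family. So it holds for some fixed family. ∎

## IV. Gradient Algorithm with the Optimal Geometric Rate

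### A. Gradient Play with Delayed Corrections

Each player performs up to $m$ iterations per round. Choose shifts $\theta_i\ge0$ with $m\theta_i$ integer. Choose nonnegative integer *lags* with
$$r_{ii}=1,\qquad r_{ij}\ge m\tau_{ij}^\theta\quad(j\ne i), \tag{13}$$
and let $R=\max_{i,j}r_{ij}$. Set $x^k=x^0$ for $k\le0$.

For $k\ge1$, player $i$ computes $x_i^k$ in round $\lfloor\theta_i+k/m\rfloor$, and the result is relayed along shortest paths. By (13), for $j\ne i$,
$$\lfloor\theta_j+(k-r_{ij})/m\rfloor+\tau_{ij}\le\lfloor\theta_i+k/m\rfloor .$$
Hence, when she computes $x_i^k$, she knows $x_j^l$ for all $j$ and all $l\le k-r_{ij}$.

For $r=0,\dots,R$, let $x_{(i)}^{k,r}\in\Omega$ be her estimate of $x^k$ made $r$ iterations later:
$$\big(x_{(i)}^{k,r}\big)_j=\begin{cases}x_j^k,&r_{ij}\le r,\\ x_j^{k-r_{ij}},&r_{ij}>r.\end{cases}$$
For $r=1,\dots,R$, define the *corrections*
$$g_i^{k,r}=F_i\big(x_{(i)}^{k,r}\big)-F_i\big(x_{(i)}^{k,r-1}\big).$$
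They vanish for $k\le0$. Sums over $r$ below run from $1$ to $R$. Since $x_{(i)}^{k,R}=x^k$,
$$F_i(x^k)=F_i\big(x_{(i)}^{k,0}\big)+\sum_rg_i^{k,r}. \tag{14}$$
At iteration $k$, the player can evaluate $F_i(x_{(i)}^{k,0})$ and all the $g_i^{k-r,r}$. She uses the stale gradient at once, and adds each correction, discounted, when it becomes available.

> **Algorithm 1: Gradient play with delayed corrections**
>
> Choose $\sigma>0$ and weights $c_{ir}\ge0$. Set $\omega_{ir}=c_{ir}e^{-\sigma r}$ and $\omega_i=\sum_r\omega_{ir}>0$.
>
> **for** $k=1,2,\dots$, each player $i$, in round $\lfloor\theta_i+k/m\rfloor$, computes and relays
> $$x_i^k=\mathcal P_{\Omega_i}\Big\{\frac1{\omega_i}\Big(\sum_r\omega_{ir}x_i^{k-r}-F_i\big(x_{(i)}^{k,0}\big)-\sum_re^{-2\sigma r}g_i^{k-r,r}\Big)\Big\};$$
> **end for**.
>
> In round $t$, output $\hat x_i(t)=x_i^{m(t-t_0)}$, where $t_0=\max_j\theta_j$.

A correction can be nonzero only if $r$ is one of the player's lags. So one iteration needs at most $2n+1$ evaluations of $F_i$.

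### B. Convergence

Write $\Delta^{k,r}=x^k-x^{k-r}$ and $g^{k,r}=(g_i^{k,r})_{i\in[n]}$.

**Lemma 3.** *Let Assumptions 1 and 3 hold. Let $c_{ir}=\alpha_{ir}+\beta_{ir}$, where $\alpha_{ir},\beta_{ir}\ge0$ and $\beta_{i1}\ge\beta>0$. Suppose that for all $k$, $r$ and $a\in\mathbb R_+^n$,*
$$\sum_ia_i\|g_i^{k,r}\|\le\frac12\sum_i\big(\alpha_{ir}a_i^2+\beta_{ir}\|\Delta_i^{k,r}\|^2\big), \tag{15}$$
*and that*
$$\sum_rc_{ir}\sinh(\sigma r)\le\mu\quad\text{for all }i. \tag{16}$$
*Then, for all $k\ge0$,*
$$\|x^k-x^*\|^2\le\frac{\mu}{\beta\sinh\sigma}\,e^{-2\sigma k}\|x^0-x^*\|^2 .$$

*Proof.* Let $z^k=x^k-x^*$. The optimality condition of the projection gives
$$\sum_i\Big\langle F_i\big(x_{(i)}^{k,0}\big)+\sum_r\big(e^{-2\sigma r}g_i^{k-r,r}+\omega_{ir}\Delta_i^{k,r}\big),\,z_i^k\Big\rangle\le0 .$$
We substitute (14), apply (1), and use $2\langle\Delta_i^{k,r},z_i^k\rangle=\|z_i^k\|^2-\|z_i^{k-r}\|^2+\|\Delta_i^{k,r}\|^2$. For $k\ge1$ this yields
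$$\sum_rU^{k,r}\le-\mu\|z^k\|^2, \tag{17}$$
where
$$U^{k,r}=\sum_i\frac{\omega_{ir}}2\big(\|z_i^k\|^2-\|z_i^{k-r}\|^2+\|\Delta_i^{k,r}\|^2\big)-\big\langle g^{k,r}-e^{-2\sigma r}g^{k-r,r},z^k\big\rangle .$$

For any vector $y$, condition (15) with $a_i=e^{\sigma r}\|y_i\|$ gives
$$|\langle g^{k,r},y\rangle|\le\frac12\sum_i\big(\alpha_{ir}e^{\sigma r}\|y_i\|^2+\beta_{ir}e^{-\sigma r}\|\Delta_i^{k,r}\|^2\big). \tag{18}$$
Define
$$E^{k,r}=\frac12\sum_i\big(c_{ir}e^{\sigma r}\|z_i^k\|^2+\beta_{ir}e^{-\sigma r}\|\Delta_i^{k,r}\|^2\big)-\langle g^{k,r},z^k\rangle .$$
By (18) with $y=z^k$,
$$E^{k,r}\ge\frac12\sum_i\beta_{ir}e^{\sigma r}\|z_i^k\|^2\ge0 . \tag{19}$$

Since $z^{k-r}=z^k-\Delta^{k,r}$, expanding the definitions gives the identity
$$\begin{aligned}
E^{k,r}-e^{-2\sigma r}E^{k-r,r}
={}&U^{k,r}+\sum_ic_{ir}\sinh(\sigma r)\|z_i^k\|^2\\
&-e^{-2\sigma r}\Big[\langle g^{k-r,r},\Delta^{k,r}\rangle+\frac12\sum_i\big(\alpha_{ir}e^{\sigma r}\|\Delta_i^{k,r}\|^2+\beta_{ir}e^{-\sigma r}\|\Delta_i^{k-r,r}\|^2\big)\Big].
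\end{aligned}$$
The square bracket is nonnegative, by (18) at index $k-r$ with $y=\Delta^{k,r}$. Summing over $r$ and using (16) and (17), we get
$$\sum_r\big(E^{k,r}-e^{-2\sigma r}E^{k-r,r}\big)\le0 .$$
This says that the sequence
$$V^k=\sum_r\sum_{l=k-r+1}^ke^{2\sigma l}E^{l,r},\qquad k\ge0,$$
is nonincreasing. For $l\le0$ we have $z^l=z^0$ and $g^{l,r}=\Delta^{l,r}=0$. Hence
$$V^0=\sum_{i,r}\frac{c_{ir}\sinh(\sigma r)}{1-e^{-2\sigma}}\|z_i^0\|^2\le\frac{\mu\|z^0\|^2}{1-e^{-2\sigma}} .$$
On the other hand, (19) gives $V^k\ge\frac12\beta e^{\sigma}e^{2\sigma k}\|z^k\|^2$. The claim follows from $V^k\le V^0$. ∎

**Proposition 2.** *Let Assumptions 1–4 hold and let $\rho>0$. Suppose that $\theta\ge0$, $\eta\in(0,1]$ and a positive integer $m$ satisfy*
$$\lambda_{\max}\big(M(\rho,\theta)+M(\rho,\theta)^T\big)\le(1-\eta)\mu,\qquad m\theta\in\mathbb Z^n,\qquad 2K\sinh(\rho/m)\le\eta\mu .$$
*Then Algorithm 1, with the parameters specified in the proof, satisfies*
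$$\|\hat x(t)-x^*\|\le\sqrt{2/\eta}\;e^{-\rho(t-t_0)}\|x^0-x^*\| .$$

*Proof.* Put $\sigma=\rho/m$, $r_{ij}=m(\tau^\theta_{ij})_+$ for $j\ne i$, and $K'=\eta\mu/(2\sinh\sigma)\ge K$. Taking a Perron vector on each irreducible block of $M+M^T$, we obtain $v>0$ with $(M+M^T)v\le(1-\eta)\mu v$. Set $c_{ir}=\alpha_{ir}+\beta_{ir}$, where
$$\alpha_{ir}=K'\mathbf 1_{r=1}+\sum_{j:\,r_{ij}=r}L_{ij}\frac{v_j}{v_i},\qquad
\beta_{ir}=K'\mathbf 1_{r=1}+\sum_{j:\,r_{ji}=r}L_{ji}\frac{v_j}{v_i}.$$

The points $x_{(i)}^{k,r}$ and $x_{(i)}^{k,r-1}$ differ only in the blocks $j$ with $r_{ij}=r$, and there they differ by $\Delta_j^{k,r}$. By Assumption 2,
$$\|g_i^{k,r}\|\le K'\mathbf 1_{r=1}\|\Delta_i^{k,r}\|+\sum_{j:\,r_{ij}=r}L_{ij}\|\Delta_j^{k,r}\| .$$
Now (15) follows from $2a_i\|\Delta_j^{k,r}\|\le\frac{v_j}{v_i}a_i^2+\frac{v_i}{v_j}\|\Delta_j^{k,r}\|^2$. Moreover,
$$\sum_rc_{ir}\sinh(\sigma r)=2K'\sinh\sigma+\frac{((M+M^T)v)_i}{v_i}\le\mu ,$$
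which is (16). Lemma 3 with $\beta=K'$ gives the bound for $t\ge t_0$. For $t<t_0$ the output is $x^0$ and the bound is trivial. ∎

*Proof of Theorem 1.* Let $0<\rho<\rho^*$. Then $\Phi(\rho)<\mu$. By continuity, and since only differences of shifts matter, some rational $\theta\ge0$ and some $\eta>0$ satisfy the first condition of Proposition 2. For every $K$, a suitable large $m$ satisfies the other two. Thus $\rho$ is achievable.

Conversely, let $\rho'>\rho^*$. Apply Proposition 1 with some $\rho\in(\rho^*,\rho')$ and let $T\to\infty$. This shows that $\rho'$ is not achievable. The same argument excludes $\rho'>2\rho^*$ for strongly monotone games. ∎

### C. One Lipschitz Constant for All Opponents

The papers [1] and [4] use the following condition in place of Assumption 2:
$$\|F_i(x)-F_i(y)\|\le K\|x_i-y_i\|+L_{-i}\|x_{-i}-y_{-i}\| . \tag{20}$$

**Theorem 2.** *Let $\mathcal G$ be undirected and connected. Replace Assumption 2 by (20), with all $L_{-i}>0$. Let $\rho_0>0$ solve*
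$$\min_{o\in[n]}\ \sum_iL_{-i}^2\sinh^2(\rho_0\tau_{io})=\mu^2 . \tag{21}$$
*Then the optimal exponent lies in $[\rho_0/4,\rho_0]$. If $\mathcal G$ is complete and all $L_{-i}=H$, it equals*
$$\operatorname{arsinh}\frac{\mu}{2H\sqrt{n-1}} .$$

*Proof.* (i) Let $0<\rho<\rho_0/4$, and let $o$ attain the minimum in (21). Take $\theta_i=D-\tau_{io}$. Then $\tau^\theta_{ij}=\tau_{ij}+\tau_{io}-\tau_{jo}\le2\tau_{io}$, so the lags $r_{ij}=2m\tau_{io}$, $j\ne i$, satisfy (13).

Put $w_i=L_{-i}\sinh(2\rho\tau_{io})$. Since $2\sinh y\le\sinh2y$ for $y\ge0$, we have $2\|w\|=(1-\eta)\mu$ with $\eta>0$. Choose $m$, $\sigma$ and $K'$ as in Proposition 2. Player $o$ has lag zero to all her opponents. For $i\ne o$,
$$L_{-i}\,a_i\|\Delta^{k,r}\|\le\frac{L_{-i}}2\Big(\frac{\|w\|}{w_i}a_i^2+\frac{w_i}{\|w\|}\|\Delta^{k,r}\|^2\Big).$$
Hence (15) holds with
$$\alpha_{ir}=K'\mathbf 1_{r=1}+\frac{L_{-i}\|w\|}{w_i}\mathbf 1_{r=2m\tau_{io}},\qquad
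\beta_{ir}=K'\mathbf 1_{r=1}+\sum_{j:\,2m\tau_{jo}=r}\frac{L_{-j}w_j}{\|w\|},$$
where the second term of $\alpha_{or}$ is omitted. The left side of (16) is at most $\eta\mu+2\|w\|=\mu$. By Lemma 3, $\rho$ is achievable.

(ii) Let $\rho>\rho_0$. By the Cauchy–Schwarz inequality, Assumption 2 implies (20) whenever $\sum_jL_{ij}^2\le L_{-i}^2$ for all $i$. By Theorem 1, it suffices to find such a matrix $L$ with $\Phi(\rho)>\mu$. Put
$$W_j=\Big(\sum_iL_{-i}^2\sinh^2(\rho\tau_{ij})\Big)^{1/2}>\mu,\qquad q_{ij}=\frac{L_{-i}^2\sinh(\rho\tau_{ij})}{W_j}.$$
Let $\pi>0$ be the stationary distribution of the continuous-time Markov chain that jumps from $j$ to $i$ at rate $q_{ij}\cosh(\rho\tau_{ij})$. Define
$$p_i=\frac{\pi_i}2+\frac1{2L_{-i}^2}\sum_j\pi_jq_{ij}^2,\qquad L_{ij}=\frac{\pi_jq_{ij}}{2\sqrt{p_ip_j}} .$$
Then $\sum_ip_i=1$. Since $p_j\ge\pi_j/2$,
$$\sum_jL_{ij}^2\le\frac1{2p_i}\sum_j\pi_jq_{ij}^2\le L_{-i}^2 .$$
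For any $\theta$, test $M+M^T$ on the unit vector $\sqrt p$, and bound each convex function $y\mapsto\sinh(\rho y_+)$ below by its tangent at $\tau_{ij}$. This gives
$$\lambda_{\max}(M+M^T)\ge\sum_{i\ne j}\pi_jq_{ij}\big(\sinh(\rho\tau_{ij})+\rho(\theta_j-\theta_i)\cosh(\rho\tau_{ij})\big)=\sum_j\pi_jW_j>\mu .$$
The terms containing $\theta$ cancel by stationarity. Thus $\Phi(\rho)>\mu$.

(iii) On the complete graph, take $\theta=0$ and $r_{ij}=m$ for $j\ne i$. We have
$$\sum_iHa_i\|\Delta_{-i}^{k,m}\|\le\frac{H\sqrt{n-1}}2\sum_i\big(a_i^2+\|\Delta_i^{k,m}\|^2\big).$$
As in (i), Lemma 3 shows that every $\rho$ with $2H\sqrt{n-1}\sinh\rho<\mu$ is achievable. The matrix $L_{ij}=H/\sqrt{n-1}$, $j\ne i$, and (3) give the converse. ∎

### D. Discussion

We now return to the questions of [1]. Consider the symmetric case, and let $\Lambda=\lambda_{\max}[L_{ij}\tau_{ij}]$. For $0\le\tau\le D$,
$$\rho\tau\le\sinh(\rho\tau)\le\frac\tau D\sinh(\rho D).$$
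Also $\operatorname{arsinh}y\ge\log(1+y)\ge2y/(2+y)$ for $y\ge0$. Substituting these bounds into (3) gives
$$\frac{2\Lambda}\mu\le\frac1{\rho^*}\le\frac{2\Lambda}\mu+\frac D2 . \tag{22}$$

*Sum or product.* By (22), the graph multiplies the conditioning only through the distances between interacting players, each weighted by the strength of the interaction. The diameter enters additively. The algebraic connectivity does not enter.

*Acceleration.* Proposition 2 with $m=1$, $\theta=0$ and $\eta=1/2$ performs one iteration per round, as the algorithms of [1] do. It reaches relative accuracy $\epsilon$ in
$$O\Big(\Big(\frac{K+\Lambda}\mu+D\Big)\log\frac2\epsilon\Big)$$
rounds. This is linear in the condition number, under restricted strong monotonicity alone.

*The number of players.* The same elementary bounds, applied to (21), give
$$\frac{I}\mu\le\frac1{\rho_0}\le\frac{I}\mu+\frac D2,\qquad I=\min_o\Big(\sum_iL_{-i}^2\tau_{io}^2\Big)^{1/2}.$$
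If all $L_{-i}=H$, then $I=\sqrt n\,H\bar\tau$, where $\bar\tau$ is the root-mean-square distance to the best center. So for ill-conditioned games satisfying (20), the optimal time constant is of order $\sqrt n\,\bar\tau H/\mu$.

## V. Examples

*Unequal influence.* Take two neighbors with $L_{12}=a$ and $L_{21}=b>0$. Then
$$\Phi(\rho)=\min_s\big\{a\sinh(\rho s_+)+b\sinh(\rho(2-s)_+)\big\}.$$
If $a=b$, then $2b\sinh\rho^*=\mu$, and simultaneous updates are optimal. If $a^2\ge b^2+\mu^2$, then at the root of $b\sinh(2\rho)=\mu$ the minimum is attained at $s=0$, so this root is $\rho^*$. The more sensitive player waits for her opponent, and her sensitivity $a$ has no effect on the rate.

*Interactions that decay with distance.* On a cubic grid of fixed dimension $k$, let $L_{ij}=\tau_{ij}^{-\alpha}$ for $j\ne i$. All row sums of $[L_{ij}\tau_{ij}]$ are of order $\sum_{r\le D}r^{k-\alpha}$. Hence
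$$\Lambda\asymp\begin{cases}D^{k+1-\alpha},&\alpha<k+1,\\ \log D,&\alpha=k+1,\\ 1,&\alpha>k+1.\end{cases}$$
In the last regime the time constant is $O(1/\mu+D)$, although every pair of players interacts. The bound obtained by flooding each iterate is at least of order $D/\mu$.

*Scalar actions.* On long graphs, a comparable lower bound holds without high dimension. Take a path with $L_{ij}=l_{|i-j|}$, where $l\ne0$ and $l_r=0$ for $r>r_0$. Let $\rho$ solve $\sum_rl_r(e^{\rho r}-1)=\mu$. Consider the two scalar quadratic games
$$F_i(x)=\mu x_i+\sum_{r=1}^{r_0}l_r(x_i-x_{i-r}),$$
where $x_j=\pm e^{-\rho j}$ for $j\le0$ are constants with a common sign. Both games are $\mu$-strongly monotone, and their equilibria are $x_i^*=\pm e^{-\rho i}$.

The sign appears only in the costs of the first $r_0$ players. So for $t<n-r_0$, any method has expected error at least $e^{-\rho(t+r_0+1)}$ on one of the two games, even if each player knows her cost completely. On the other hand, $\Phi(\rho/4)\le4\sum_rl_r\sinh(\rho r/4)\le\mu$, so $\rho\le4\rho^*$.

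## VI. Conclusion

For convex games with restricted strongly monotone mappings, the optimal geometric rate of distributed equilibrium seeking is given by (2), on every strongly connected graph and for every influence matrix. The eigenvalue problem in (2) supplies the schedule and weights of an optimal gradient play. Its optimality conditions supply a flow, from which a matching hard game is built.

Several questions remain open. We have not closed the factor of two for strongly monotone games, or the factor of four in Theorem 2. For a fixed small dimension and a long horizon, our lower bound does not apply. Finally, Algorithm 1 needs the constants of the game and the distances in a fixed graph, and it stores a window of past actions. It would be useful to know whether the same rate is possible with less knowledge or less memory.
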